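\documentclass[10pt,oneside,a4paper,reqno]{amsart}
\usepackage{amssymb}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\EQ}{\mathbb{E}_Q}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\numberwithin{equation}{section}

\title[A short proof of overlap synchronisation]
{A short proof of overlap synchronisation in fully coupled
multipartite random energy models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Genovese and Tantari proved that the overlaps of coupled GREMs synchronise.
We give a short proof at finite volume, which does not solve the model and
yields an error $O(N^{-1/6})$ at each fixed positive temperature. As in the
original proof, the levels have macroscopic size and any two levels of
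different GREMs interact.

\vspace{0.3cm}
\noindent{\bf MSC:} 82B44, 60G15, 60K35.
\end{abstract}

\maketitle

\section{Introduction}

The overlaps of a spin glass with several parts are called
\emph{synchronised} when they are non-decreasing functions of a single random
variable. Panchenko \cite{Pan2} derived this property from ultrametricity
\cite{Pan1} and from the Ghirlanda--Guerra identities, which are enforced by
perturbing the Hamiltonian; see also \cite[Section 5]{Mou}. Genovese and
Tantari \cite{GT} proved it without perturbation for a system of coupled
generalised random energy models (GREMs), starting from the exact free energy.
Here we deduce their theorem directly from the inequalities of Jensen and
Brascamp--Lieb.

We first recall the model. There are $M\geq2$ parts, and part $\kappa$ has
$K_\kappa$ levels. The level sizes $N_{\kappa,j}$ are positive integers with
total sum $N$, and $\alpha^{(\kappa)}:=\sum_jN_{\kappa,j}/N$. Each of the
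$2^N$ configurations is a list $\sigma=(\mu_{\kappa,j})$ of labels
$\mu_{\kappa,j}\in\{1,\dots,2^{N_{\kappa,j}}\}$. With
$\ell_{\kappa,j}:=(\mu_{\kappa,1},\dots,\mu_{\kappa,j})$, the Hamiltonian is
\begin{equation}\label{eq:H}
H_N(\sigma):=-\sqrt{\frac N2}\Bigg[
\sum_{\kappa,j}\alpha^{(\kappa)}a^{(\kappa)}_jJ^{(\kappa,j)}_{\ell_{\kappa,j}}
+\sqrt{2\alpha^{(1)}\cdots\alpha^{(M)}}
\sum_{\kappa<\kappa'}\sum_{j,j'}c^{(\kappa,\kappa')}_{j,j'}
J^{(\kappa,j)(\kappa',j')}_{\ell_{\kappa,j}\ell_{\kappa',j'}}\Bigg],
\end{equation}
where the \emph{couplings} $J$ are independent standard Gaussians, with joint
law $\mathbb P$. The real \emph{coefficients} $a$, $c$ and the inverse
temperature $\beta>0$ are fixed; no normalisation of the coefficients is
needed. Each ratio $N_{\kappa,j}/N$ is assumed to have a positive limit as
$N\to\infty$.

Let $G(\sigma):=e^{-\beta H_N(\sigma)}/Z$ be the Gibbs measure. For two
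configurations $\sigma,\sigma'$, let $\tau_\kappa\in\{0,\dots,K_\kappa\}$ be
the largest $j$ such that $\ell_{\kappa,j}=\ell'_{\kappa,j}$, the list
$\ell_{\kappa,0}$ being empty. Given numbers
$0=q^{(\kappa)}_0<\dots<q^{(\kappa)}_{K_\kappa}=1$, the partial and total
overlaps are
\[
q_\kappa:=q^{(\kappa)}_{\tau_\kappa},\qquad
q_{tot}:=\sum_\kappa\alpha^{(\kappa)}q_\kappa .
\]
Write $P_{N,\beta}$ for the law of $(\tau_1,\dots,\tau_M)$ under
$\E\,G^{\otimes2}$. For a limit point $P_\beta$ of these laws, let $x_\kappa$
and $x_{tot}$ be the distribution functions of $q_\kappa$ and $q_{tot}$, the
latter formed with the limiting $\alpha^{(\kappa)}$. Set
$x_\kappa^{-1}(t):=\min\{q:x_\kappa(q)\geq t\}$ for $t\in(0,1]$.

\begin{theorem}
Suppose that every coefficient $c^{(\kappa,\kappa')}_{j,j'}$ is non-zero.
\begin{enumerate}
\item[i)] There is a constant $C$, independent of $N$, such that for all
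$j_\kappa\in\{0,\dots,K_\kappa\}$
\begin{equation}\label{eq:rate}
0\leq\min_\kappa P_{N,\beta}(\tau_\kappa\geq j_\kappa)
-P_{N,\beta}(\tau_1\geq j_1,\dots,\tau_M\geq j_M)\leq CN^{-1/6}.
\end{equation}
\item[ii)] Under every limit point $P_\beta$, with $\upsilon$ uniform on
$(0,1]$,
\begin{equation}\label{eq:sync}
(q_1,\dots,q_M)\overset d=
\big(x_1^{-1}(\upsilon),\dots,x_M^{-1}(\upsilon)\big).
\end{equation}
Moreover $q_\kappa=x_\kappa^{-1}\circ x_{tot}(q_{tot})$ almost surely for
each $\kappa$.
\item[iii)] If every $a^{(\kappa)}_j$ is non-zero as well, then $P_{N,\beta}$
converges.
\end{enumerate}
\end{theorem}

Identity \eqref{eq:sync} is the main theorem of \cite{GT}. That the
coefficients do not vanish is implicit there, since the proof divides by each
$a$ and each $c$. The hypothesis on $c$ cannot simply be dropped, as we show
in Section~\ref{sec:more}. Part iii) is not used for i) or ii); we include it
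so that the thermodynamic limit need not be taken for granted.

The proof in \cite{GT} rests on the work of Bolthausen and Kistler. In
\cite{BK1} a second moment computation expresses the free energy as a
variational problem, whose recursive solution produces an optimal chain of
sets of levels. In \cite{BK2} the extremal process and the Gibbs measure are
described along this chain, under irreducibility conditions. Genovese and
Tantari differentiate the resulting free energy, and compare the joint and
marginal overlap laws so obtained. None of these steps occurs below. In
exchange, we do not obtain the explicit values of the $x_\kappa$, which the
statement does not involve.

Our tool is borrowed. Tilting the disorder by the Gibbs weight of one
configuration gives a strongly log-concave law, and by symmetry the choice of
the configuration is irrelevant. This device is used by Aronow and Lopatto
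\cite{AL} and, together with the Brascamp--Lieb inequality, in
\cite{BM,BCHIM,CCM}; see the introduction of \cite{BCHIM} for its history.
What we add is the estimate \eqref{eq:corner}, which exploits the fact that a
row and a column of a matrix meet in only one cell. It was suggested by the
replica duplication argument of \cite{Pan1}. Part iii) uses the
superadditivity method of \cite{GuT}, applied to GREMs in \cite{CDGG}.

\section{More on the Model}\label{sec:more}

We begin with an example, not needed for the proof, in which some $c$ vanish
and \eqref{eq:sync} fails. It is a variant of model M3 in \cite{BK2}, and it
respects the normalisation of \cite{GT}. Take $M=K_1=K_2=2$, $\beta=1$,
$N_{\kappa,1}=N/20$, $N_{\kappa,2}=9N/20$ and
$a^{(1)}_1=a^{(2)}_1=c^{(1,2)}_{2,2}=1$, with all other coefficients zero. The
Gibbs weight of a pair $(u,v)$ of first-level labels is proportional to
$G_1(u)G_2(v)W_{uv}$. Here $G_1,G_2$ are the Gibbs measures of two independent
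REMs, and $W_{uv}$ is independent of them, with mean $1$ and variance at most
$2^{-9N/10}e^{N/4}\to0$. Thus $\E\sum_{u,v}G_1(u)G_2(v)|W_{uv}-1|\to0$, and
the events $\{\tau_1\geq1\}$ and $\{\tau_2\geq1\}$ become independent. Both
REMs are at low temperature, and each event has limiting probability
$1-\sqrt{(4/5)\log2}\in(0,1)$ (see \cite[Chapter 9]{Bov}). Under
\eqref{eq:sync} the two events would instead be nested.

We return to the general model, allowing arbitrary coefficients. The couplings
are symmetric, so we may take all coefficients non-negative. Write
\[
-\beta H_N(\sigma)=h_\sigma\cdot J,\qquad V:=|h_\sigma|^2,
\]
where $J$ is the vector of all couplings and $h_\sigma$ is deterministic. The
number $V$ does not depend on $\sigma$, and $V=O(N)$. Fix a configuration
$\sigma^*$ and define a new law for the disorder by
\[
dQ:=2^NG(\sigma^*)\,d\mathbb P .
\]
A \emph{relabelling} permutes the possible values of each $\mu_{\kappa,j}$, in
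the configuration and in the indices of the couplings simultaneously.

\begin{lemma}
The measure $Q$ is a probability, and for integrable $f(J,\sigma)$ invariant
under relabellings
\begin{equation}\label{eq:pin}
\EQ f(J,\sigma^*)=\E\sum_\sigma G(\sigma)f(J,\sigma).
\end{equation}
For every coupling $g$ and every fixed non-empty set $D$ of configurations,
\begin{equation}\label{eq:var}
\Var_Qg\leq1,\qquad\Var_Q\log G(D)\leq4V .
\end{equation}
If $g$ enters $-\beta H_N(\sigma^*)$ with factor $\theta$, and $D_g$ is the
set of configurations sharing $g$ with $\sigma^*$, then
\begin{equation}\label{eq:ibp}
\EQ g=\theta\big(1-\EQ G(D_g)\big).
\end{equation}
\end{lemma}

\begin{proof}
Relabellings preserve $\mathbb P$ and act transitively on configurations.
Hence the $2^N$ terms on the right of \eqref{eq:pin} have the same
expectation. This proves \eqref{eq:pin}, and $f=1$ shows that $Q$ has mass
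one.

The Brascamp--Lieb inequality \cite[Theorem 4.1]{BL} implies that, under a
probability density $e^{-U}$ on $\mathbb R^d$ with $U$ smooth and
$\nabla^2U\geq\mathrm{Id}$, every smooth Lipschitz function $\varphi$ has
variance at most $\sup|\nabla\varphi|^2$. It applies to $Q$, for which
\[
U(J)=\tfrac12|J|^2-h_{\sigma^*}\cdot J+\log Z+\text{const},
\]
because $\log Z$ is convex in $J$. The gradient of $\log G(D)$ is a difference
of two convex combinations of the $h_\sigma$, so its norm is at most
$2\sqrt V$. This gives \eqref{eq:var}.

Finally, $\partial_gG(\sigma^*)=\theta\,G(\sigma^*)(1-G(D_g))$, so
\eqref{eq:ibp} is Gaussian integration by parts.
\end{proof}

\section{Proof}

\subsection*{Two parts}
Fix $\kappa<\kappa'$ and levels $j,j'\geq1$, and set
\[
r:=P_{N,\beta}(\tau_\kappa\geq j,\ \tau_{\kappa'}<j'),\qquad
s:=P_{N,\beta}(\tau_\kappa<j,\ \tau_{\kappa'}\geq j').
\]
We show that one of these two numbers is small.

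Sort the configurations into the cells of a matrix, with row
$u=\ell_{\kappa,j}$ and column $v=\ell_{\kappa',j'}$. Each cell has its own
coupling $J_{uv}$, which enters $-\beta H_N$ on that cell only, with factor
\[
\theta:=\beta\,c^{(\kappa,\kappa')}_{j,j'}
\sqrt{N\alpha^{(1)}\cdots\alpha^{(M)}}>0 .
\]
Let $G_{uv}$ be the Gibbs mass of the cell, and let
\[
R_{uv}:=\sum_{v'\neq v}G_{uv'},\qquad S_{uv}:=\sum_{u'\neq u}G_{u'v}
\]
be the masses of the rest of its row and of the rest of its column. Both lie
in $(0,1)$. Both decrease with $J_{uv}$, on which they depend only through the
denominator $Z$. Also
\begin{equation}\label{eq:one}
\sum_{u,v}R_{uv}S_{uv}\leq
\sum_uG(\text{row }u)\sum_vG(\text{column }v)=1 .
\end{equation}

Denote by $R,S,g$ the values of $R_{uv},S_{uv},J_{uv}$ at the cell of
$\sigma^*$. By \eqref{eq:pin}, $\EQ R=r$ and $\EQ S=s$. Since
$1-G_{uv}\geq R_{uv}+S_{uv}$, formula \eqref{eq:ibp} gives
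\[
\EQ g\geq\lambda:=\theta(r+s).
\]
Using \eqref{eq:pin} once more,
\begin{equation}\label{eq:corner}
\EQ\big[RSe^{\lambda g}\big]
=\sum_{u,v}\E\big[G_{uv}R_{uv}S_{uv}e^{\lambda J_{uv}}\big]
\leq e^{\lambda^2/2}\sum_{u,v}\E\big[R_{uv}S_{uv}\big]
\leq e^{\lambda^2/2}.
\end{equation}
For the first inequality, bound $G_{uv}$ by $1$ and note that the density
$e^{\lambda J_{uv}-\lambda^2/2}$ shifts $J_{uv}$ upwards by $\lambda$, which
lowers $R_{uv}S_{uv}$. The second is \eqref{eq:one}. By Jensen's inequality,
\eqref{eq:corner} implies
\begin{equation}\label{eq:lower}
-\EQ\log R-\EQ\log S\geq\lambda\,\EQ g-\frac{\lambda^2}2
\geq\frac{\theta^2(r+s)^2}2 .
\end{equation}

In the other direction, the Cauchy--Schwarz inequality, $\Var_QR\leq1/4$ and
\eqref{eq:var} give
\begin{equation}\label{eq:upper}
-r\,\EQ\log R=\Cov_Q(R,\log R)-\EQ[R\log R]\leq\sqrt V+1,
\end{equation}
and the same bound holds for $-s\,\EQ\log S$. The left side of
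\eqref{eq:lower} is therefore at most $(\sqrt V+1)(r+s)/(rs)$. We conclude
that
\begin{equation}\label{eq:key}
\min(r,s)^3\leq\frac{rs(r+s)}2\leq\frac{\sqrt V+1}{\theta^2}=O(N^{-1/2}).
\end{equation}

\subsection*{Any number of parts}
Put $A_\kappa:=\{\tau_\kappa\geq j_\kappa\}$, and let $A_m$ be the least
likely of these events under $P_{N,\beta}$. For $\kappa\neq m$, the
probability of $A_m\setminus A_\kappa$ is at most that of
$A_\kappa\setminus A_m$. It is thus $O(N^{-1/6})$ by \eqref{eq:key}, or zero
if $j_m=0$ or $j_\kappa=0$. A union bound over $\kappa$ proves
\eqref{eq:rate}.

Every limit point therefore satisfies
$P_\beta(\bigcap_\kappa A_\kappa)=\min_\kappa P_\beta(A_\kappa)$. On the other
hand, $x_\kappa^{-1}(\upsilon)\geq q^{(\kappa)}_{j_\kappa}$ exactly when
$\upsilon>1-P_\beta(A_\kappa)$, and these $M$ conditions hold together with
probability $\min_\kappa P_\beta(A_\kappa)$. The two sides of \eqref{eq:sync}
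have the same joint tails, hence the same law.

For the total overlap, realise the $q_\kappa$ as $x_\kappa^{-1}(\upsilon)$.
Then $q_{tot}=T(\upsilon)$, where
$T:=\sum_\kappa\alpha^{(\kappa)}x_\kappa^{-1}$ is a non-decreasing,
left-continuous step function. If $(t_0,t_1]$ is the step containing
$\upsilon$, then $x_{tot}(q_{tot})=t_1$. Each $x_\kappa^{-1}$ is constant on
this step, because the summands of $T$ are non-decreasing and their weights
are positive. So $x_\kappa^{-1}(t_1)=q_\kappa$, which completes the proof of
i) and ii).

\subsection*{Existence of the limit}
By \eqref{eq:rate}, part iii) follows once each
$P_{N,\beta}(\tau_\kappa\geq j)$ is shown to converge.

Regard $\E\log Z$ as a function $\Phi(z)$ of the vector $z$ that lists the
level sizes (now any non-negative integers) and the variances of the terms of
$-\beta H_N(\sigma)$. Then $0\leq\Phi\leq N\log2+V/2$, and
\[
\Phi(z+z')\geq\Phi(z)+\Phi(z').
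\]
Indeed, view each label of the system $z+z'$ as a pair of labels, one for $z$
and one for $z'$. Two configurations share a coupling in the large system only
if they do so in both small ones. Its Hamiltonian thus has the same variances
as the sum of two independent small Hamiltonians, and no larger covariances.
The claim follows from Gaussian comparison \cite{Kah}: for a centred Gaussian
vector $X$, lowering the covariances at fixed variances cannot decrease
$\E\log\sum_ie^{X_i}$.

Suppose that $z_N/N$ tends to a vector with positive entries, and let
$\varepsilon\in(0,1)$. For all large $L$ and $N$ we have $z_N\geq kz_L$
entrywise, with $k=\lfloor(1-\varepsilon)N/L\rfloor$, and hence
$\Phi(z_N)\geq k\Phi(z_L)$. Letting $N\to\infty$, then $L\to\infty$, then
$\varepsilon\to0$ shows that $\Phi(z_N)/N$ converges.

Now let $\sqrt N\,b_N$ be the factor of
$g(\sigma):=J^{(\kappa,j)}_{\ell_{\kappa,j}}$ in $-\beta H_N(\sigma)$. By
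hypothesis $b_N$ has a positive limit. For $t\geq0$, let $F_N(t)$ be
$N^{-1}\E\log Z$ with $b_N+t$ in place of $b_N$. We have just seen that
$F_N(t)$ converges for each $t$. The Lemma, applied to the model with
parameter $t$, and the law of total variance give
\[
F_N'(0)=b_N\big(1-P_{N,\beta}(\tau_\kappa\geq j)\big),\qquad
0\leq F_N''(t)=\E\Var_Gg(\sigma)\leq\Var_Qg(\sigma^*)\leq1 .
\]
For every $t>0$, then, $F_N'(0)$ lies within $t/2$ of the convergent sequence
$(F_N(t)-F_N(0))/t$. Hence $F_N'(0)$ converges, and so does
$P_{N,\beta}(\tau_\kappa\geq j)$. \qed

\end{document}
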